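# SHARP DETERMINISTIC COMPLEXITY OF SPLIT FEASIBILITY AND FIXED POINT PROBLEMS FOR EVERY OPERATOR OF RANK AT LEAST EIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a deterministic method can solve a split problem with a prescribed bounded linear operator $A$, using $N$ evaluations of projections or of a nonexpansive mapping. Suppose that $A$ has rank at least $8$, that $N\ge\log_2(\sigma_1(A)/\sigma_8(A))$, that a solution of norm at most $R$ exists, and that the output must satisfy the constraint in the domain space exactly. Then the optimal residual is $Re_N(A)/N$ for split feasibility and $Re_N(A)/\sqrt N$ for the split fixed point problem, up to absolute constants in the value and in the index. Here $\sigma_j$ are the singular values and $e_N$ is the entropy number. No decay law is assumed, and the lower bounds hold for arbitrarily many queries in a fixed dimension. In particular, for $d\ge8$ and $\varepsilon/R$ below an absolute constant, intersecting two convex sets in $\mathbb R^d$ to accuracy $\varepsilon$ takes $\Theta(d\log(1+R/(d\varepsilon)))$ projections. The upper bounds come from a forward-backward cutting-plane method. Its self-adaptive version converges strongly for split minimization and fixed point problems whose smooth term is finite everywhere and has a gradient that is uniformly continuous on bounded sets. Only oracle calls are counted.

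**MSC.** 47H09, 47J25, 47B06, 90C25, 90C60.

**Keywords.** Split feasibility, split minimization, nonexpansive mapping, oracle complexity, entropy number.

## 1. INTRODUCTION

Throughout, $H_1$ and $H_2$ are real Hilbert spaces of finite or infinite dimension, and $A:H_1\to H_2$ is a nonzero bounded linear operator. For closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [8] is to find
$$x\in C\quad\text{with}\quad Ax\in Q.\tag{1}$$
For a nonexpansive $S:H_2\to H_2$, the split fixed point problem is to find
$$x\in C\quad\text{with}\quad Ax=SAx.\tag{2}$$
Both are instances of the search for a point of
$$\Gamma=\Big\{x\in\operatorname{argmin}(f+g):\ Ax\in\operatorname{Fix}(S)\cap\bigcap_{j=1}^m\operatorname{argmin}h_j\Big\},\tag{3}$$
where $f,g,h_j$ are convex and $f$ is differentiable.

In 2002, Byrne [7] treated (1) by the iteration
$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big),\qquad 0<\gamma<2/\|A\|^2.$$
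López *et al.* [14] removed $\|A\|$ from the stepsize, and Bello Cruz and Nghia [5] analysed forward-backward splitting without a Lipschitz gradient. In 2023, Abass *et al.* [1] combined such stepsizes with inertia and anchoring in the following scheme for (3):
$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=u_n+\gamma_nA^*\big(S\prod_{j}\operatorname{prox}_{\lambda_nh_j}-I\big)Au_n,\\ x_{n+1}=\beta_nu+(1-\beta_n)\operatorname{prox}_{\lambda_ng}(y_n-\lambda_n\nabla f(y_n)).\end{cases}$$
They sought a fast method that does not depend on knowing $\|A\|$, but their theorem gives no rate. This raises the question studied here. For a given $A$, how fast can any such method be, and which feature of $A$ decides the answer?

Fix $R>0$ and consider the instances of (1) or (2) that have a solution of norm at most $R$. A *method* is deterministic and knows $A$, $R$ and $N$. It makes at most $N$ adaptive calls in total to $P_C$ and $P_Q$, respectively to $P_C$ and $S$. It may compute freely between calls, and it must return a point $\hat x\in C$. Put
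$$\mathcal E^P_N(A)=\inf_{\text{methods}}\ \sup_{C,Q}\ \operatorname{dist}(A\hat x,Q),\qquad \mathcal E^S_N(A)=\inf_{\text{methods}}\ \sup_{C,S}\ \|A\hat x-SA\hat x\|.$$

Accelerated projected gradients [4] give $\mathcal E_N^P=O(\|A\|R/N)$. Lower bounds for related bilinear, proximal and fixed point models are due to Ouyang and Xu [18], Woodworth and Srebro [21], and Park and Ryu [19]. These constructions spend a new dimension on every query.

In a fixed dimension $d$, cutting-plane methods need $O(d\log(1/\varepsilon))$ calls [12, 20]. The matching bound of Nemirovski and Yudin [17] concerns local oracles. A projection is not local: a single call finds a point of any one convex set.

Recently, Karmarkar, O'Carroll and Sidford [13] bounded the number of products with $A$ in composite games in terms of Schatten norms, with the composite term given explicitly. Entropy estimates also appear in the study of subgradient oracles by Bullins *et al.* [6]. These results do not determine the number of projections for a given $A$.

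Our contributions are the following.

- If $A$ has rank at least $8$ and $N\ge\log_2(\sigma_1/\sigma_8)$, then
$$\mathcal E_N^P(A)\ge 2^{-52}\,\frac{R\,e_{700N}(A)}{N},\qquad \mathcal E_N^S(A)\ge\frac{R\,e_{700N}(A)}{3\sqrt N}.$$
These lower bounds are the main results. They allow arbitrary memory, inertia and stepsizes.
- Both bounds are attained, up to absolute constants in the value and in the index.
- Taking $A=I$ gives the order of complexity of two-set convex feasibility in $\mathbb R^d$, jointly in $d\ge8$ and in all sufficiently small accuracies. We know of no earlier sharp lower bound for projections when the number of calls far exceeds the dimension.
- Under assumptions (A1)–(A2) of Section 3, a self-adaptive version of the method converges strongly to $P_\Gamma u$. It needs no norm, singular value, Lipschitz constant or distance estimate.

The main difficulty is to reuse dimensions while losing only a constant factor of accuracy after each batch of queries proportional to the dimension. We do this with a walk that keeps the hidden solution consistent with all earlier answers. Section 2 supplies the tools, Section 3 proves the results, and Section 4 evaluates them for four classes of operators.

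## 2. PRELIMINARIES

We write $\log^+t=\max\{0,\log t\}$ and denote closed balls by $B(x,r)$.

**Definition 1.** Let $\sigma_j(A)=\sup_{\dim X=j}\min\{\|Ax\|:x\in X,\ \|x\|=1\}$, with value $0$ if $j>\dim H_1$. Equivalently, $\sigma_j(A)$ is the distance from $A$ to the operators of rank less than $j$. Set
$$e_n(A)=\sup_{k\ge1}\big(2^{-n}\sigma_1(A)\cdots\sigma_k(A)\big)^{1/k}.$$

For $\delta>0$, the definition gives
$$e_n(A)\le\delta\iff\sum_j\log_2^+(\sigma_j(A)/\delta)\le n.\tag{4}$$
For compact $A$, the number $e_n(A)$ is within a factor $6$ of the least radius of $2^n$ balls covering the image of the unit ball [11]. This explains the name *entropy number*, but only (4) is used below.

A set of pairs $(y,\eta)$ is *monotone* if $\langle\eta-\eta',y-y'\rangle\ge0$ for any two of its members.

**Lemma 2** (Minty; Kirszbraun–Valentine; see [3]). *Let $H$ be a Hilbert space.*

*(a) For every monotone set in $H\times H$ and every $p\in H$, some pair $(y,\eta)$ with $y+\eta=p$ can be added without destroying monotonicity.*

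*(b) A nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

The next notion modifies the inscribed ellipsoid of Tarasov, Khachiyan and Erlikh [20]. Volume is replaced by Gaussian relative entropy, as in confidence-weighted learning [9].

**Definition 3.** Let $P=\{z:\langle v_i,z\rangle\le\beta_i,\ i\le t\}$ have nonempty interior, and let $V$ be a finite-dimensional subspace containing the $v_i$. A pair $(c,\Sigma)$, with $c\in V$ and $\Sigma$ positive definite on $V$, is *inscribed* if $\langle v_i,c\rangle+\langle\Sigma v_i,v_i\rangle^{1/2}\le\beta_i$ for all $i$. Let $J(P)$ be the minimum over inscribed pairs of
$$J(c,\Sigma)=\tfrac12\big(\|c\|^2+\operatorname{tr}\Sigma-\dim V-\ln\det\Sigma\big).$$
The point $c$ of a minimizing pair is a *center* of $P$.

The choice of $V$ is immaterial. Extending $\Sigma$ by the identity preserves $J$, and compressing to the span of the $v_i$ does not increase it, by Fischer's determinant inequality. A center satisfies $\|c\|^2\le2J(P)$. The whole space has center $0$ and $J=0$.

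**Lemma 4.** *(a) If $c$ is a center of $P$, $v\ne0$ and $P'=P\cap\{z:\langle v,z-c\rangle\le0\}$, then $J(P')\ge J(P)+1/16$.*

*(b) Suppose that $v_i=Wd_i$ for a bounded operator $W$, and that $\langle v_i,z^\circ\rangle+\|d_i\|\le\beta_i$ for all $i$. Then $J(P)\le\frac12\|z^\circ\|^2+\sum_j\ln^+\sigma_j(W)$.*

*Proof.* (a) Let $(c,\Sigma)$ and $(c',\Sigma')$ be optimal for $P$ and $P'$ in a common $V$. By simultaneous diagonalization,
$$\Sigma=T(I+D)^2T^*,\qquad \Sigma'=T(I-D)^2T^*,$$
with $T$ invertible, $D$ diagonal and $\|D\|<1$. Put $\bar c=(c+c')/2$ and $c-c'=2Tq$. Then
$$\tfrac12(J(P)+J(P'))=J(\bar c,TT^*)+\tfrac12\|Tq\|^2+\tfrac12\|TD\|_F^2-\tfrac12\ln\det(I-D^2).\tag{5}$$
Scale a constraint of $P$ so that $e=T^*v_i$ is a unit vector. Both pairs satisfy it, so
$$\beta_i-\langle v_i,\bar c\rangle\ge\max_\pm\big(\pm\langle q,e\rangle+\|(I\pm D)e\|\big)\ge1+|\langle q,e\rangle+\langle De,e\rangle|.$$
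The square of the right side is at least $1$, and also at least $1+\frac12\langle q,e\rangle^2-\|De\|^2$. Hence both $(\bar c,TT^*)$ and $(\bar c,T(I-D^2+\frac12qq^*)T^*)$ are inscribed in $P$. Their values are at least $J(P)$, and comparison with (5) gives
$$J(P')-J(P)\ge\max\Big\{\|D\|^2,\ \ln\big(1+\tfrac12\langle(I-D^2)^{-1}q,q\rangle\big)\Big\}.$$
The new constraint reads $\|(I-D)T^*v\|\le2\langle q,T^*v\rangle$, whence $\|(I-D)^{-1}q\|\ge1/2$. If $\|D\|<1/4$, the second entry of the maximum is therefore at least $\ln(1+3/40)>1/16$.

(b) Let $s_j\le\sigma_j(W)$ be the nonzero singular values of $W$ on $\operatorname{span}\{d_i\}$. Take $\Sigma$ with eigenvalues $\min\{1,s_j^{-2}\}$ in the left singular basis. Then $(z^\circ,\Sigma)$ is inscribed, and its value obeys the stated bound. □

The following walk uses the freezing of constraints known from discrepancy theory [15].

**Lemma 5.** *Let $\alpha_s$ be finitely many vectors with $\sum\|\alpha_s\|^2\le k$. For $i=1,\dots,k$ in turn:*

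- *an opponent names a finite-dimensional subspace $E_i$ with $\dim E_i\ge4k$, and finitely many vectors $\beta_s$ with $\sum\|\beta_s\|^2\le k^2$;*
- *we choose a unit vector $\varphi_i\in E_i$;*
- *the opponent names $\tau_i\in[0,2]$.*

*We can ensure that, at every step and for all $s$,*
$$|\langle\beta_s,\varphi_i\rangle|\le1,\qquad\Big|\Big\langle\alpha_s,\sum_{j<i}\tau_j\varphi_j+\tau\varphi_i\Big\rangle\Big|\le4\quad(0\le\tau\le2).$$

*Proof.* Put $G=\sum\alpha_s\alpha_s^*$, $G'=\sum\beta_s\beta_s^*$ and $w=\sum_{j<i}\tau_j\varphi_j$. Assume inductively that $\langle Gw,w\rangle\le4(i-1)$. Call $s$ *frozen* if $|\langle\alpha_s,w\rangle|\ge2$. At most $k-1$ indices are frozen.

Let $E$ consist of the vectors of $E_i$ orthogonal to $Gw$, to the frozen $\alpha_s$, to the eigenvectors of $G$ with eigenvalue above $1$, and to those of $G'$ with eigenvalue above $k$. By the trace bounds these are at most $3k$ conditions, so $\dim E\ge k$.

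The symmetric polyhedron $\{\varphi\in E:|\langle\beta_s,\varphi\rangle|\le1\ \forall s\}$ contains a unit vector. This is clear if it is unbounded. Otherwise a vertex $\varphi$ has at least $k$ tight constraints, so $k\le\langle G'\varphi,\varphi\rangle\le k\|\varphi\|^2$.

Take such a unit vector as $\varphi_i$. Then $\langle G\varphi_i,\varphi_i\rangle\le1$ and $\langle Gw,\varphi_i\rangle=0$, which continues the induction. Frozen inner products do not change, and the others change by at most $2$. □

The last tool adapts the bisection adversary of [17]. Given $s_0\ge s_1\ge\dots\ge s_k>0$, identify $v\in\mathbb R^{k+1}$ with the affine function
$$v(w)=s_0v_0+\sum_{j=1}^kv_jw_j,\qquad w\in\mathbb R^k.$$

**Lemma 6.** *Let $G_1,\dots,G_T>0$ satisfy $G_{r+1}\le G_r/2$. Consider $T$ periods of $k$ moves. At each move we offer a finite set $\mathcal O\subset\mathbb R^{k+1}$, and an opponent picks one element. There are numbers $\Lambda_0>\dots>\Lambda_T\ge16^{-2T-1}(s_1\cdots s_k)^{1/k}$, fixed in advance, and a strategy such that:*

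*(a) the sets $\operatorname{conv}\mathcal O$ contain $0$ and decrease from move to move, and vectors offered in period $r$ have norm at most $4G_r$;*

*(b) at the end there is $w$ with $|w_j|\le s_j$ such that, for each period $r$, every picked $v$ has $v(w)\ge G_r\Lambda_r$ and every offered $v$ has $v(w)\ge-2G_r\Lambda_{r-1}$.*

*Proof.* Coordinate $j$ carries an affine function $t_j$ of $w_j$, a level $\lambda_j$, and the interval $\{|t_j|\le\lambda_j\}$. Initially $t_j=w_j$, and $\lambda_j$ is the largest integer power of $16$ not exceeding $s_j$. A *cut* with sign $\pm$ is the replacement
$$t_j\leftarrow\tfrac14\big(t_j\mp\tfrac34\lambda_j\big),\qquad\lambda_j\leftarrow\lambda_j/16.$$
In terms of the old data, the new interval is $\{\lambda_j/2\le\pm t_j\le\lambda_j\}$.

Let $\Lambda_0=\max\lambda_j$. At the start of period $r$, let $\Lambda_r$ be the largest power of $16$ with $\sum_j\log^+_{16}(\lambda_j/\Lambda_r)\ge k$. By maximality this sum is less than $2k$. Call $j$ *active* while $\lambda_j>\Lambda_r$. We offer $G_r$ times the functions
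$$\pm t_j+2\max\{\lambda_j,\Lambda_r\}\quad(\text{all }j),\qquad\pm t_j-\lambda_j/4\quad(\text{active }j).$$
If one of the second kind is picked, we cut $j$ with its sign. After the $k$ moves, we make further cuts with arbitrary signs until no coordinate is active. Thus the $\Lambda_r$ do not depend on the picks. There are at most $2kT$ cuts in all, which gives the bound on $\Lambda_T$.

Any $w$ in the product of the final intervals satisfies (b), since $\lambda_j\le\Lambda_{r-1}$ during period $r$.

For (a), omit the factor $G_r$. Each offered function has slope at most $1$ and constant term at most $3s_0$ in absolute value, so its norm is at most $4$. At every move some $j$ is active, and then $\operatorname{conv}\mathcal O$ contains
$$\{\tau t_j+a:\ |\tau|\le1,\ -\lambda_j/4\le a\le2\lambda_j\}.$$
This rectangle contains $0$. It also contains the functions created by a cut of $j$, for which $|\tau|=1/4$ and $-13\lambda_j/64\le a\le5\lambda_j/16$. So the hulls decrease within a period.

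The hull just before the last cut of period $r$ contains all constants in $[-4\Lambda_r,0]$ and all the updated functions $\pm t_j+2\Lambda_r$. A function offered at the start of the next period has the form $\pm t_j+a$ with $-\Lambda_r/4\le a\le2\Lambda_r$. Half of it is the midpoint of $\pm t_j+2\Lambda_r$ and the constant $a-2\Lambda_r$. Since $G_{r+1}\le G_r/2$, the hulls also decrease between periods. □

## 3. MAIN RESULTS

For problem (3) we assume the following.

**(A1)** $f:H_1\to\mathbb R$ is convex and Fréchet differentiable, and $\nabla f$ is uniformly continuous on bounded sets. The function $g:H_1\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. We put $F=f+g$.

**(A2)** The functions $h_1,\dots,h_m$ on $H_2$ are proper, convex and lower semicontinuous, $S$ is nonexpansive, and $\Gamma\ne\emptyset$.

**Algorithm 7.**

*Initialization.* Take $u\in H_1$, $R,\delta,\lambda>0$ and an integer $n\ge1$. Let $Y=H_2^{m+1}$, with components indexed by $0,\dots,m$, and set
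$$Lx=\delta^{-1}(Ax,\dots,Ax),\qquad W(a,b)=(a+L^*b,\ La-b),$$
$$z_0=(u,0),\qquad r=2R/\sqrt n,\qquad P_0=H_1\times Y.$$
Round $t=1,2,\dots$ is as follows.

*Step 1.* If $J(P_{t-1})\ge4n$, stop with *failure*. Otherwise let $\zeta_t$ be a center of $P_{t-1}$, and put $z_t=(c_t,w_t)=z_0+\frac r2\zeta_t$.

*Step 2.* With $q=Lc_t+w_t$, compute
$$x_t=\operatorname{prox}_{\lambda g}\big(c_t-L^*w_t-\lambda\nabla f(c_t)\big),$$
$$y_t^0=\tfrac34q^0+\tfrac1{4\delta}S(\delta q^0),\qquad y_t^j=\delta^{-1}\operatorname{prox}_{\lambda\delta^2h_j}(\delta q^j)\quad(j\ge1).$$
Put $\xi_t=c_t-L^*w_t-x_t$, $\eta_t=q-y_t$ and $d_t=(c_t-x_t,\ Lc_t-y_t)$. Stop with *failure* unless
$$\lambda\langle\nabla f(c_t)-\nabla f(x_t),c_t-x_t\rangle\le\tfrac12r^2+\tfrac14\|c_t-x_t\|^2.\tag{6}$$

*Step 3.* Define the affine function
$$\chi_t(x,w)=\langle\xi_t,x_t-x\rangle+\langle\eta_t,y_t-Lx\rangle+\langle w,Lx_t-y_t\rangle+\tfrac12\|d_t\|^2.$$
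If some convex combination $\Psi=\sum_{i\le t}\theta_i\chi_i$ is at most $r^2/2$ on $B(z_0,2R)$, go to Step 4. Otherwise put $P_t=P_{t-1}\cap\{\zeta:\langle Wd_t,\zeta-\zeta_t\rangle\le0\}$ and begin the next round.

*Step 4.* Let $\Pi=\{x:\Psi(x,0)+r^2/2\ge\sum\theta_i\|\eta_i^0\|^2\}$. If $\Pi\cap B(u,R)=\emptyset$, return $\Pi$. Otherwise return $\bar x$ and $\hat y^j=\delta\bar y^j$, where bars denote averages with the weights $\theta_i$.

**Remark 8.** The cuts are those of projective splitting [2, 10], and the weights form an accuracy certificate in the sense of [16]. A round evaluates $S$ and each proximal map once, and it uses a bounded number of gradients and products with $A$ and $A^*$. Steps 1 and 3 are finite-dimensional convex programs that call no oracle. Their arithmetic cost is not counted.

**Theorem 9.** *Under (A1)–(A2), Algorithm 7 executes Step 2 at most $64n$ times. It does not fail in Step 1 if $\delta\ge\sqrt{m+1}\,e_n(A)$. A returned set $\Pi$ contains $\Gamma$. A returned point satisfies $\bar x\in\operatorname{dom}g$, $\|\bar x-u\|\le23R$, and*
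$$\max_{1\le j\le m}\|A\bar x-\hat y^j\|\le\frac{4\delta R}n,\qquad\|A\bar x-SA\bar x\|\le\frac{48\,\delta R}{\sqrt n},\tag{7}$$
$$\mathcal G:=F(\bar x)-\min F+\sum_{j=1}^m\big(h_j(\hat y^j)-\min h_j\big)\le\frac{4R}{\lambda n}\big(R+\operatorname{dist}(u,\Gamma)\big).\tag{8}$$

*Proof.* Computing the gradient of $\chi_t$ and its value at $z_t$ gives
$$\chi_t(z)=\langle Wd_t,z_t-z\rangle-\tfrac12\|d_t\|^2.$$
Moreover,
$$\|W(a,b)\|^2=\|a\|^2+\|b\|^2+\|La\|^2+\|L^*b\|^2.\tag{9}$$
If $Wd_t=0$, then $\chi_t=0$ and Step 3 succeeds. So every cut is nontrivial, and Lemma 4(a) gives $J(P_t)\ge t/16$. This bounds the number of rounds. Step 1 also ensures $\|\zeta_t\|^2<8n$, so $\|z_t-z_0\|\le3R$.

Suppose that Step 3 finds no combination. By the minimax theorem, some $z^\circ=z_0+\frac r2\zeta^\circ$ with $\|\zeta^\circ\|^2\le4n$ satisfies
$$\langle Wd_i,z_i-z^\circ\rangle>\tfrac12(r^2+\|d_i\|^2)\ge r\|d_i\|\qquad(i\le t).$$
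Lemma 4(b), applied to $W/2$ and the vectors $2d_i$, yields
$$J(P_t)\le2n+\sum_j\ln^+(\sigma_j(W)/2).$$
Apply (9) on $\ker L_0\times\ker L_0^*$, where $L_0$ approximates $L$ with rank less than $j$. This gives $\sigma_{2j}(W)\le\sigma_{2j-1}(W)\le2\max\{1,\sigma_j(L)\}$. If $\delta\ge\sqrt{m+1}\,e_n(A)$, then (4) shows that $J(P_t)\le2n+2n\ln2<4n$.

Now suppose that Step 4 is reached. Convexity and (6) give
$$\langle\xi_t,x_t-x\rangle\ge\lambda(F(x_t)-F(x))-\tfrac12r^2-\tfrac14\|d_t\|^2.\tag{10}$$
For $j\ge1$, the vector $\eta_t^j$ is a subgradient of $\lambda h_j(\delta\,\cdot)$ at $y_t^j$. The pair $(y_t^0,\eta_t^0)$ belongs to the set
$$M=\{(p-Kp,\,Kp):p\in H_2\},\qquad Kp=\tfrac14\big(p-\delta^{-1}S(\delta p)\big).$$
Since $S$ is nonexpansive, any two pairs of $M$ satisfy $\langle\eta-\eta',y-y'\rangle\ge\|\eta-\eta'\|^2$. Therefore
$$\Psi(x,0)+\tfrac12r^2\ge\lambda\mathcal G+\sum\theta_i\|\eta_i^0\|^2\qquad(x\in\Gamma),\tag{11}$$
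and $\Gamma\subset\Pi$.

If a point is returned, take $x'\in\Pi\cap B(u,R)$. The ball $B((x',0),R)$ lies in $B(z_0,2R)$, so
$$\sum\theta_i\|\eta_i^0\|^2+R\|\nabla\Psi\|\le r^2.\tag{12}$$
The $Y$-component of $\nabla\Psi$ is $e=L\bar x-\bar y$. Hence $\|e\|\le r^2/R=4R/n$, which is the first bound in (7). Inequalities (11) and (12), with $\Psi(z_0)\le r^2/2$, give (8).

Put $\tau^2=\sum\theta_i\|d_i\|^2$ and $\vartheta=\sum\theta_i\langle\eta_i^0,y_i^0-\bar y^0\rangle\ge0$. By (10) at $x=\bar x$ and convexity of the $h_j$,
$$\Psi(\bar x,\bar\eta)\ge\vartheta+\tau^2/4-r^2/2.$$
Also $\|(\bar x,\bar\eta)-z_0\|\le3R+\tau$. Using (12) and $r\le2R$, we obtain $\vartheta+\tau^2/4\le4r^2+2r\tau$. Thus $\vartheta\le8r^2$ and $\tau\le10r$, and so $\|\bar x-u\|\le23R$.

Finally let $\eta^\circ=K(A\bar x/\delta)$. Averaging the monotonicity inequalities of $M$ gives $\langle\eta^\circ-\bar\eta^0,\eta^\circ-e^0\rangle\le\vartheta$. Completing the square,
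$$\|\eta^\circ\|\le\sqrt\vartheta+\|\bar\eta^0\|+\|e^0\|\le6r.$$
This is the second bound in (7). □

Doubling, together with an outer approximation of Haugazeau type (see [3]), removes the parameters.

**Algorithm 10.**

*Initialization.* Take $u_1=u\in H_1$ and positive tolerances $\varepsilon_k,\varepsilon_k',\varepsilon_k''\to0$. Begin stage $k$ with $R=1/k$.

*Step 1.* For $n=1,2,4,\dots$, run Algorithm 7 from $u_k$ until it does not fail, with
$$\delta=\min\Big\{\frac{\varepsilon_k'n}{4R},\frac{\varepsilon_k''\sqrt n}{48R}\Big\},\qquad\lambda=\frac{4R}{n\varepsilon_k}.$$

*Step 2.* If a halfspace is returned, store it, double $R$ and repeat Step 1. Otherwise call the returned point $\bar x_k$ and put $R_k=R$.

*Step 3.* Let $u_{k+1}$ be the projection of $u$ onto the intersection of all stored halfspaces.

**Theorem 11.** *Under (A1)–(A2), every stage is finite, $R_k\to0$, and $\bar x_k\to P_\Gamma u$ strongly.*

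*Suppose also that $\nabla f$ is uniformly continuous on $H_1$, with modulus $\omega$. Then stage $k$ takes at most $256\,n_k\big(2+\log_2^+(k\operatorname{dist}(u,\Gamma))\big)$ rounds, where $n_k$ is the least $n$ with*
$$\sqrt{m+1}\,R_k\,e_n(A)\le\min\Big\{\frac{\varepsilon_k'n}4,\frac{\varepsilon_k''\sqrt n}{48}\Big\},\qquad\omega\Big(\frac{2R_k}{\sqrt n}\Big)\le\frac{\varepsilon_k\sqrt n}{16}.$$

*Proof.* Fix $k$, $R$ and $z\in\Gamma$. For large $n$ we have $\|L\|\le1$ and $\lambda\le1$, so Step 1 of Algorithm 7 does not fail. The $z_t$ are bounded and $z=\operatorname{prox}_{\lambda g}(z-\lambda\nabla f(z))$, so all $c_t$ and $x_t$ lie in a ball independent of $n$.

The modulus of $\nabla f$ on this ball satisfies $\omega(s)\le(1+s/r)\omega(r)$. Hence (6) holds once $\lambda\omega(r)\le r/8$, that is, once $\omega(2R/\sqrt n)\le\varepsilon_k\sqrt n/16$. No halfspace is returned when $R\ge\operatorname{dist}(u_k,\Gamma)$, and this distance is at most $\operatorname{dist}(u,\Gamma)$. Thus each stage is finite. With a global modulus, summing over the doublings gives the stated count.

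The $u_k$ are projections of $u$ onto decreasing closed convex supersets of $\Gamma$. So $\|u_k-u\|\le\operatorname{dist}(u,\Gamma)$, and
$$\|u_l-u_k\|^2\le\|u_l-u\|^2-\|u_k-u\|^2\qquad(l\ge k).$$
Hence $u_k\to\bar u$ for some $\bar u$. The last halfspace stored in stage $k$, if any, shows that
$$R_k\le\max\{1/k,\ 2\|u_{k+1}-u_k\|\}\to0.$$
Therefore $\bar x_k\to\bar u$. By (7), (8) and lower semicontinuity, $\bar u\in\Gamma$. Since $\|\bar u-u\|\le\operatorname{dist}(u,\Gamma)$, we have $\bar u=P_\Gamma u$. □

We turn to the lower bounds. For the next two theorems assume that
$$\sigma_8(A)>0,\qquad N\ge\max\{1,\log_2(\sigma_1(A)/\sigma_8(A))\},\tag{13}$$
and fix $0<\delta<e_{700N}(A)$. By Definition 1 there is a finite-dimensional $X\subset H_1$ such that the singular values $s_0\ge s_1\ge\cdots$ of $A|_X$ satisfy
$$0<s_0\le4^Ns_7,\qquad\sum_{j\ge0}\log_2^+(s_j/\delta)>700N.\tag{14}$$
Singular vectors below are those of $A|_X$.

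Both adversaries move a point $c$, initially $0$, once per query. Put $\gamma=2^{-9}$. Period $r$ has $k_r$ moves, where $k_1\le k_2\le\cdots$, and it has step length $\ell_r=\gamma^{r-1}\ell_1$. Let $c^r$ be the position at its start. A move replaces $c$ by $c+\tau\ell_r\varphi$, where $\tau\in\{1,2\}$ and $\varphi$ is a unit vector orthogonal to $c-c^r$. Move $s$ also produces a vector $\nu_s$.

In period $r$ we choose the directions by Lemma 5, with $k=k_r$ and
$$\alpha_s=2^{q-r}\nu_s/\|\nu_s\|\qquad(s\text{ in period }q<r,\ \nu_s\ne0).$$
These vectors satisfy $\sum\|\alpha_s\|^2\le k_r$. For points $\tilde c$ of the resulting polygonal path, orthogonality gives
$$\|\tilde c-c^r\|\le2\sqrt{k_r}\,\ell_r\qquad(\tilde c\text{ in period }r).\tag{15}$$
For $s$ in period $q$ and $\tilde c$ after that period, Lemma 5 gives
$$|\langle\nu_s,\tilde c-c^{q+1}\rangle|\le\sum_{j\ge1}4\cdot2^j\ell_{q+j}\|\nu_s\|\le9\gamma\ell_q\|\nu_s\|.\tag{16}$$

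**Theorem 12.** *Under (13), $\mathcal E_N^P(A)\ge2^{-52}R\,e_{700N}(A)/N$. This holds even if $C$ is a polytope and $Q$ is a linear subspace known to the method.*

*Proof.* Let $7k+1\le\dim X$ and $T=\lceil(N+1)/k\rceil$. We first prove that
$$\mathcal E_N^P(A)\ge\frac Rk\,2^{-26T}(s_1\cdots s_k)^{1/k}.\tag{17}$$

Let $V=\mathbb R^{k+1}$ be the span of the first $k+1$ right singular vectors, and let $U$ be the span of the next $6k$. Take $Q=A(U)$. The set $C$ will lie in $U\oplus V$, so we may replace each query by its projection onto that space.

The point $c$ moves in $U$ for $T$ periods, with $k_r=k$ and $\ell_1=R/(3\sqrt k)$. In $V$ we play the game of Lemma 6 with $G_r=\gamma^{2(r-1)}\ell_1/8$. Vectors offered in period $r$ then have norm at most $\ell_r/2$. Put $a_r=G_r\Lambda_r$ and $b_r=2G_r\Lambda_{r-1}$, so that
$$a_r\le b_r,\qquad a_q\ge\tfrac12\gamma^{-2(r-q)}b_r\quad(q<r).\tag{18}$$

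Each answer $x_s=(u_s,v_s)$ will carry a number $\mu_s$. For $s$ in period $q$ we maintain
$$v_s(w)\ge\mu_s\ge a_q,\qquad\|u_s-c^q\|\le\rho_q(2+\mu_s/b_q),\tag{19}$$
where $\rho_q=3\sqrt k\,\ell_q$ and $w$ is the final vector of Lemma 6(b). If $q<r$, then (15), (18) and (19) imply that, throughout period $r$,
$$\|u_s-c\|\le4\rho_q\mu_s/a_q\le8\gamma^{r-q}\rho_r\mu_s/b_r.\tag{20}$$

*The direction.* Let $p=(p_U,p_V)$ be a query in period $r$, and drop the index $r$. Require $\varphi\in U$ to be orthogonal to $p_U-c$ and $c-c^r$, and to $u_s-c$ and $\nu_s$ for the earlier moves of this period. These are at most $2k$ conditions, leaving dimension at least $4k$.

For moves of earlier periods use $\beta_s=16b(u_s-c)/(\ell\mu_s)$. By (20), $\|\beta_s\|\le384\gamma^{r-q}\sqrt k$, so $\sum\|\beta_s\|^2\le k^2$. Lemma 5 supplies $\varphi$ with
$$|\langle u_s-c,\varphi\rangle|\le\frac{\ell\mu_s}{16b}\qquad(s\text{ in an earlier period}).\tag{21}$$

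*The answer.* Let $\mathcal O$ be the current offer, let $Z=\operatorname{conv}\mathcal O$, and let $B=B(c+\ell\varphi,\ell/4)\subset U$. For $v\in\mathcal O$, let $K_v$ be the set of convex combinations
$$x=\sum_s\pi_sx_s+\theta_0x'+\theta_1x'',\qquad x'\in B\times Z,\quad x''\in B\times\{v\},\tag{22}$$
where $s$ runs over all earlier moves and the weights satisfy
$$\sum_s\pi_s(\mu_s-a)\ge2\theta_0b.\tag{23}$$
Each $K_v$ is compact and convex. It contains $B\times\{v\}$ and all earlier answers.

Pick $v$ minimizing $\operatorname{dist}(p,K_v)$, and use this as the opponent's pick in Lemma 6. Answer $x=P_{K_v}p$, fix a representation (22)–(23), and put
$$\mu=\sum_s\pi_s\mu_s-\theta_0b+\theta_1a.$$
Lemma 6(b) and (23) give the first part of (19). For the second, consider the convex set
$$\{(u,\mu):\|u-c^r\|\le\rho_r(2+\mu/b)\}.$$
It contains $B\times\{-b,a\}$. It also contains every earlier $(u_s,\mu_s)$, by (20) and induction. So it contains the new pair.

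*The move.* Put $\Pi=\{z:\langle x-p,z-x\rangle\ge0\}$, and let $\nu$ be the $U$-component of $x-p$. Then $K_v\subset\Pi$. We choose $\tau\in\{1,2\}$ so that the new position $c'=c+\tau\ell\varphi$ satisfies
$$B(c',\ell/4)\times Z\subset\Pi.\tag{24}$$
Let $\theta=\theta_0+\theta_1$.

*Case 1: $\sum\pi_s(\mu_s-a)>2\theta b$.* Merging the last two terms of (22) represents $x$ with (23) strict. A short segment from $x$ towards any point of $B\times Z$ therefore stays in $K_v$. So (24) holds with $\tau=1$.

*Case 2: $\sum\pi_s(\mu_s-a)\le2\theta b$.* Moves of earlier periods have $\mu_s\ge2a$, so the sum of $\pi_s\mu_s$ over these moves is at most $4\theta b$. The orthogonality conditions and (21) give
$$\langle\nu,\varphi\rangle\ge\tfrac34\theta\ell-\tfrac14\theta\ell=\tfrac12\theta\ell.\tag{25}$$
We claim that
$$\langle x-p,(u,v')-x\rangle\ge-\tfrac12\theta_1\ell^2\qquad(u\in B,\ v'\in\mathcal O).\tag{26}$$
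If $\theta_1=0$, then $x\in K_{v'}$. Minimality gives $x=P_{K_{v'}}p$, and (26) follows. If $\theta_1>0$, then $x+\theta_1(0,v'-v)\in K_{v'}$ is no closer to $p$ than $x$. Hence
$$\langle x-p,(0,v'-v)\rangle\ge-\tfrac12\theta_1\|v'-v\|^2\ge-\tfrac12\theta_1\ell^2.$$
Since $(u,v)\in\Pi$, this proves (26). Adding $\ell$ times (25) gives (24) with $\tau=2$.

*Consistency.* Later moves of the same period are orthogonal to $\nu$. In later periods the displacement along $\nu$ is at most $9\gamma\ell$, by (16), and the balls have radius at most $\gamma\ell/4$. The sets $Z$ decrease and contain $0$. So (24) shows that $\Pi$ contains every later set $B\times Z$, as well as $x^*=(c_{\rm final},0)$.

Every later answer is a convex combination of preceding answers and points of such a set. By induction it lies in $\Pi$ too. Thus the polytope
$$C=\operatorname{conv}(\{x_s\}\cup\{x^*\})$$
lies in every $\Pi$, and each answer is the projection of its query onto $C$. Also $Ax^*\in Q$ and $\|x^*\|\le\rho_1=R$.

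*The residual.* Treat the output $\hat x$ as one more query, and complete the $T$ periods arbitrarily. Since $\hat x\in C$, it equals its own answer $(\hat u,\hat v)$. By (19) and the Cauchy–Schwarz inequality,
$$\operatorname{dist}(A\hat x,Q)=\|A\hat v\|\ge\frac{\hat v(w)}{\sqrt{k+1}}\ge\frac{G_T\Lambda_T}{\sqrt{2k}}.$$
Substituting $G_T$ and the bound on $\Lambda_T$ proves (17).

*The choice of $k$.* By (14), $\sum_{j\ge1}\log_2^+(s_j/\delta)>349N$. Let $k_0$ be the number of $j\ge1$ with $s_j>\delta$. For $k\le k_0$ we then have
$$(s_1\cdots s_k)^{1/k}\ge\delta\,2^{349N/k_0}.$$
Take $k=\min\{N,\max\{1,\lfloor k_0/7\rfloor\}\}$, which satisfies $7k+1\le\dim X$. If $k=N$, then $T=2$. Otherwise $k_0\le13k$ and $T\le N/k+1$. In both cases the right side of (17) is at least $2^{-52}\delta R/N$. Let $\delta\uparrow e_{700N}(A)$. □

The second construction develops the shift operator of [19] into one whose directions can be reused.

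**Theorem 13.** *Under (13), $\mathcal E_N^S(A)\ge R\,e_{700N}(A)/(3\sqrt N)$. This holds even if $C$ is a hyperplane known to the method.*

*Proof.* Let $n(t)=\#\{j\ge0:s_j>t\}$. Among the thresholds $\delta2^{9i}$, $i\ge0$, list those with $n\ge8$ as $\delta_1>\delta_2>\cdots$. Put
$$k_r=\lfloor(n(\delta_r)-1)/7\rfloor\ge n(\delta_r)/14.$$
At most $2N/9+1$ thresholds have $1\le n\le7$. So (14) gives
$$700N<9\sum_{i\ge0}n(\delta2^{9i})\le126\sum_rk_r+14N+63.$$
Hence $\sum k_r\ge N+1$. We use at most $N+1$ moves, with $\ell_r=\delta_rR/(3\sqrt N)$ and $\tau=2$ throughout. Put $a=\delta R/(3\sqrt N)$.

Let $\psi_0,\psi_1,\dots$ be the left singular vectors, and take
$$C=\{x:\langle Ax,\psi_0\rangle=a\}.$$
In period $r$, the point $c$ moves in $U_r=\operatorname{span}\{\psi_1,\dots,\psi_{7k_r}\}$. On $U_r$, the inverse $A^{-1}$ given by the singular vectors has norm at most $1/\delta_r$.

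Let $p$ be the component in $\psi_0^\perp$ of a query to $S$. We shall choose $y,\eta\in\psi_0^\perp$ with $y+\eta=p$, answer $y-\eta$, and set $\nu=\eta$. The pairs $(y_s,\eta_s)$ will form a monotone set.

Within a period, drop the index $r$ and put $\kappa_i=\ell/(4\sqrt k+i/\sqrt k)$. After its $i$th move we maintain, for every pair of this period,
$$\Delta_s:=\langle\eta_s,y_s-c\rangle\ge\ell^2,\qquad\|\sqrt k\,\eta_s+y_s-c\|\le\frac{\Delta_s}{\kappa_i}+\sqrt k\,\kappa_i.\tag{27}$$
The value $\Delta_s$ will be constant during the period, and we keep this meaning of the symbol afterwards.

*Pairs of earlier periods.* At the end of its period $q$, a pair satisfies
$$\|\eta_s\|\le6\Delta_s/\ell_q,\qquad \|y_s-c\|\le6\sqrt{k_q}\,\Delta_s/\ell_q.$$
This follows from (27), because the two summands in its norm have positive inner product. By (15) and (16), every point $\tilde c$ of the path in period $r>q$ therefore satisfies
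$$\langle\eta_s,y_s-\tilde c\rangle\ge\Delta_s/2,\qquad\|y_s-\tilde c\|\le7\sqrt{k_r}\,\Delta_s/\ell_q.\tag{28}$$

*The direction.* At move $i$ of period $r$, require $\varphi\in U_r$ to be orthogonal to $p-c$ and $c-c^r$, and to $\eta_s$ and $y_s-c$ for the earlier moves of this period. Require also $\langle A^{-1}\varphi,A^{-1}c\rangle=0$. These are at most $3k$ conditions.

For earlier periods use $\beta_s=4\ell(y_s-c)/\Delta_s$, whose norm is at most $28\gamma^{r-q}\sqrt k$. Lemma 5 applies and gives
$$\ell\,|\langle\varphi,y_s-c\rangle|\le\Delta_s/4\qquad(s\text{ in an earlier period}).\tag{29}$$

*The answer.* Put $c'=c+2\ell\varphi$ and $\kappa=\kappa_i$. Temporarily adjoin the pairs
$$(c+\ell\varphi,\,-\ell\varphi)\qquad\text{and}\qquad(c'+\sqrt k\,\kappa e,\ \kappa e),\quad e\in\psi_0^\perp,\ \|e\|=1.$$
They are mutually monotone because $\kappa+\sqrt k\,\kappa\le\ell/2$. A pair $(y,\eta)$ is monotonically related to all of them exactly when
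$$\langle\eta+\ell\varphi,\,y-c-\ell\varphi\rangle\ge0,\qquad\|\sqrt k\,\eta+y-c'\|\le\frac{\langle\eta,y-c'\rangle}\kappa+\sqrt k\,\kappa.\tag{30}$$

Pairs of earlier periods satisfy (30). The first expression is at least $\Delta_s/2-\Delta_s/4-\ell^2\ge0$, by (28) and (29). For the second,
$$\kappa\|\sqrt k\,\eta_s+y_s-c'\|\le\tfrac{13}4\gamma\Delta_s\le\Delta_s/2.$$

Pairs of the current period satisfy (30) as well. By orthogonality, the first expression equals $\Delta_s-\ell^2$. Passing from $c$ to $c'$ preserves $\Delta_s$ and increases the squared norm in (27) by $4\ell^2$. The right side in (27) is at least $4\sqrt k\,\ell$, and it grows by at least $\ell/(2\sqrt k)$ when $\kappa_{i-1}$ is replaced by $\kappa_i$. So its square grows by at least $4\ell^2$.

Lemma 2(a) now gives $(y,\eta)$ with $y+\eta=p$ that satisfies (30) and is monotonically related to all earlier pairs. Since $\varphi\perp p-c$,
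$$\langle\eta,y-c'\rangle=\langle\eta+\ell\varphi,\,y-c-\ell\varphi\rangle+\ell^2\ge\ell^2.$$
Thus (27) holds after the move. The temporary pairs are discarded.

*The instance.* Treat $A\hat x$ as the last query. Let $c$ be the final position, and put $q^*=a\psi_0+c$ and $x^*=A^{-1}q^*$. Each increment of $A^{-1}c$ was orthogonal to its current value, so
$$\|x^*\|^2\le\big(1+4(N+1)\big)\frac{R^2}{9N}\le R^2.$$
By (27) and (28), every pair has $\langle\eta_s,y_s-c\rangle\ge a^2/2$. Hence
$$\|y_s-\eta_s-q^*\|^2=\|p_s-c\|^2-4\langle\eta_s,y_s-c\rangle+a^2\le\|p_s-c\|^2.$$
Together with monotonicity, this shows that the answers and the assignment $Sq^*=q^*$ define a nonexpansive map. Extend it by Lemma 2(b). Then $x^*$ solves (2).

Finally, $\langle A\hat x,\psi_0\rangle=a$, whereas $SA\hat x\perp\psi_0$. So the residual is at least $a$. Let $\delta\uparrow e_{700N}(A)$. □

**Theorem 14.** *Let $A$ be a bounded linear operator of rank at least $8$, and let $N\ge\max\{1,\log_2(\sigma_1(A)/\sigma_8(A))\}$. For deterministic methods with output in $C$,*
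$$\mathcal E_N^P(A)\ge2^{-52}\,\frac{R\,e_{700N}(A)}N,\qquad\mathcal E_{128N}^P(A)\le\frac{6R\,e_N(A)}N,$$
$$\mathcal E_N^S(A)\ge\frac{R\,e_{700N}(A)}{3\sqrt N},\qquad\mathcal E_{128N}^S(A)\le\frac{68R\,e_N(A)}{\sqrt N}.$$
*The upper bounds hold for every $A\ne0$ and every $N\ge1$.*

*Proof.* The lower bounds are Theorems 12 and 13. For the upper bounds, run Algorithm 7 with $u=0$, $n=N$, $m=1$, $\lambda=1$, $\delta=\sqrt2\,e_N(A)$, $f=0$, and $g$ the indicator of $C$. For (1), let $S=I$ and let $h_1$ be the indicator of $Q$. For (2), let $h_1=0$.

There is no failure. No halfspace is returned, because $\Gamma$ meets $B(0,R)$. Each of the at most $64N$ rounds makes two calls, and (7) gives the bounds. □

**Remark 15.** The proximal map of an indicator is the same projection for every stepsize. The lower bounds therefore apply to every deterministic proximal method for (3) with output in $\operatorname{dom}g$, including accelerated and self-adaptive ones. We do not treat randomized methods, and the constants have not been optimized. The dependence on $\omega$ in Theorem 11 is not claimed to be optimal.

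## 4. EXAMPLES

**Example 16.** We evaluate Theorem 14 by means of (4). In Cases II–IV, $A$ and $R$ are fixed and $N\to\infty$.

*Case I: $A=I$ on $\mathbb R^d$, $d\ge8$.* Here $e_n(A)=2^{-n/d}$. For $\varepsilon/R$ below an absolute constant, the optimal numbers of calls for residual $\varepsilon$ in (1) and (2) are, respectively,
$$\Theta\Big(d\log\Big(1+\frac R{d\varepsilon}\Big)\Big)\qquad\text{and}\qquad\Theta\Big(d\log\Big(1+\frac{R^2}{d\varepsilon^2}\Big)\Big),$$
with absolute constants. These formulas join the dimension-free orders $R/\varepsilon$ and $R^2/\varepsilon^2$ to the cutting-plane order. For $\varepsilon\le R/d^2$, exact projections save at most a constant factor over the cutting-plane count $d\log(R/\varepsilon)$, even when one set is a known subspace.

*Case II: $A$ has finite rank $d\ge8$.* Then $\sigma_d2^{-n/d}\le e_n(A)\le\sigma_12^{-n/d}$. Both optimal residuals are $2^{-\Theta(N/d)}$, whatever the dimensions of $H_1$ and $H_2$. No deterministic method has a superlinear worst-case guarantee.

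*Case III: $\sigma_j(A)\asymp\exp(-j^\alpha)$, $\alpha>0$.* This covers severely ill-posed problems such as backward heat conduction. The sum in (4) has order $(\log(1/\delta))^{1+1/\alpha}$. Both optimal residuals are therefore $\exp(-\Theta(N^{\alpha/(\alpha+1)}))$. This is far larger than $\sigma_N(A)$, the scale reached by a lower bound that spends one singular direction on each query.

*Case IV: $\sigma_j(A)\asymp j^{-\alpha}$, $\alpha\ge0$.* Then $e_n(A)\asymp n^{-\alpha}$, and the optimal residuals have orders $N^{-1-\alpha}$ and $N^{-1/2-\alpha}$. The case $\alpha=0$ consists of the noncompact operators and gives the classical rates.
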